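# Repeated inverse reinforcement learning from single trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent acts for an expert on an adversarial sequence of MDPs whose rewards share $k$ unknown weights. Whenever the agent errs by more than $\epsilon$, the expert demonstrates one trajectory. The known mistake bounds for efficient agents are quadratic in $1/\epsilon$. We give a polynomial-time agent that makes $O((k/\epsilon)\log(1/\epsilon))$ mistakes. With a demonstration after each of $T$ tasks, its regret is $O(k\log T)$, where earlier methods give order $\sqrt T$. We also show that $k/\epsilon$ is essentially the right order. This holds unconditionally when the expert judges policies, and for polynomial-time agents under a standard cryptographic assumption when the expert judges actions.

## 1 Introduction

A person who delegates many tasks to an agent will rarely be able to write down all of their preferences. They can, however, step in when the agent goes wrong and show what they would have done. Such interventions are costly, so we would like to know how many are needed.

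Amin, Jiang and Singh [2] formalized this question as *repeated inverse reinforcement learning*. If each correction reveals the expert's whole policy, they showed that $O(k^2\log(k/\epsilon))$ corrections suffice and that $\Omega(k\log(1/\epsilon))$ are necessary. If each correction is only one sampled trajectory, their upper bound becomes $\tilde O(k^2/\epsilon^2)$. To our knowledge, no efficient algorithm has improved on this dependence on $\epsilon$.

We determine the right dependence using the *consistent reward polytope* of Huang, Wu, Precup and Cai [8]. This is the set of weights under which the expert is nearly as good as every other policy. It is convex, and an MDP solver gives access to it. Previous trajectory-based algorithms extract one noisy halfspace from a correction. We estimate the convex function that defines the whole polytope. The estimate can be noisy only if many plausible weights violate consistency, and in that case penalizing the violations makes enough progress to pay for the noise.

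Our first result (Theorem 1) is a polynomial-time algorithm with expected regret $O(k\log T)$, given one trajectory per task. It yields a mistake bound of $O((k/\epsilon)\log(1/\epsilon))$ (Theorem 2). For given $k$, neither bound depends on the horizon or on the number of states or actions. The expert may be randomized and slightly suboptimal.

Our second result is that this mistake bound is nearly tight. If the expert judges the agent's policy, every agent makes $\Omega(k/\epsilon)$ mistakes unless $\epsilon$ is exponentially small (Theorem 3). If the expert judges individual actions, as in the trajectory protocol of [2], the answer depends on computation. Exponential time allows $O(k\log(1/\epsilon))$ mistakes. But if pseudorandom functions exist in $\mathrm{NC}^1$, polynomial-time agents make $k^{1-\alpha}/\epsilon$ mistakes, for every constant $\alpha>0$ (Theorem 4).

### 1.1 Related Work

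When the expert's exact expected feature vector is observed, the problem is online inverse linear optimization [3]. Logarithmic regret is known there [5], and $O(k\log T)$ was obtained in [7, 17]. A sampled trajectory misses the exact vector by a constant, so these guarantees do not transfer. Mini-batching [2] and stochastic subgradient methods [4] tolerate this noise, at rates of $1/\epsilon^2$ or $\sqrt T$.

These two methods use only the feature counts of the trajectory, and a small example shows why that limits them. Let the agent choose $a=\pm1$ and land in $s=\pm1$, where $s=a$ with probability $(1+\beta)/2$ and $\beta=1/(3\sqrt T)$. The reward is $w^*s$ for a random sign $w^*$. The two possible laws of the expert's $T$ landing states are at KL divergence at most $3T\beta^2=1/3$. By Pinsker's inequality, an agent that sees only these states errs with probability at least $1/4$ in each round, and has regret at least $\sqrt T/6$. A faster algorithm must therefore read the expert's actions. In a multi-step task this is difficult, because the weights that make a given action optimal need not form a convex set.

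Apprenticeship learning [1, 19] studies a single environment. Fast rates in that setting are known for tabular problems [15, 16] and for regularized formulations [18, 20]. Joshi et al. [10] obtain fast online rates for finite reward classes and deterministic transitions by keeping one weight per reward. In expectation our update follows their principle: it promotes rewards under which the agent did badly and demotes those under which the expert did badly. Our contribution is to implement this with a convex, low-variance estimate from one stochastic trajectory.

We also use several standard tools: value functions as control variates [9, 21], continuous exponential weights [6], halving [12], and cryptographic hardness of prediction [11].

**Paper Organization:** Section 2 defines the problem. Section 3 estimates consistency from one trajectory. Section 4 gives the algorithm and its analysis, and Section 5 gives the lower bounds.

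## 2 Preliminary

A *task* is a known finite MDP with horizon $H$, a known reward $R_h(s,a)\in\mathbb R$, and known features $\phi_h(s,a)\in\mathbb R^k$. The features satisfy $\sum_h\|\phi_h(s_h,a_h)\|_1\le1$ along every path, from any state and step. Under weights $w\in W=[-1,1]^k$, the reward is $R_h+w\cdot\phi_h$. The true weights $w^*\in W$ are unknown and common to all tasks.

Policies may be randomized and history-dependent. Write $\mu(\pi)$ for the expected feature sum of $\pi$ and $J_w(\pi)$ for its value. Its suboptimality is
$$\Delta_w(\pi)=\max_{\pi'}J_w(\pi')-J_w(\pi).$$
Let $V^w_h$ and $Q^w_h$ be the optimal value functions, with $V^w_{H+1}=0$. The *gap* of an action is $g^w_h(s,a)=V^w_h(s)-Q^w_h(s,a)\ge0$.

Values are 1-Lipschitz in $w$ for the sup norm, so gaps and suboptimalities are 2-Lipschitz. Also, $\Delta_w(\pi)$ is convex in $w$. Let $\mathcal F_h$ be the history up to and including $s_{h+1}$. Under any policy, telescoping gives
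$$\mathbb E\Big[\sum_{j>h}g^w_j\,\Big|\,\mathcal F_h\Big]=V^w_{h+1}(s_{h+1})-\mathbb E\Big[\sum_{j>h}(R_j+w\cdot\phi_j)\,\Big|\,\mathcal F_h\Big],\tag{1}$$
where each term is evaluated at $(s_j,a_j)$. In particular, $\Delta_w(\pi)=\mathbb E_\pi\sum_hg^w_h$.

**MDP solver.** Given a task and $w$, the solver ALG returns $V^w$, $Q^w$ and an optimal policy in polynomial time. Running times of our algorithms count arithmetic operations.

**Regret.** In round $t$ the agent announces $c_t\in W$. An adversary who knows $w^*$, $c_t$ and the past then picks a task and an expert policy $\pi^E_t$. The agent follows a policy $\pi_t$ that is optimal for $c_t$, and observes the states and actions of one fresh trajectory of $\pi^E_t$. Its regret is $\sum_t\Delta_{w^*}(\pi_t)$, with each term evaluated in its own task.

**Mistakes.** Following [2], we count mistakes in discounted tasks. Here values are $\mathbb E\sum_{h\ge1}(1-\gamma)\gamma^{h-1}(R+w\cdot\phi)$, with $\|\phi(s,a)\|_1\le1$. The tabular case has $k$ states and indicator features. We consider two protocols.

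- *Action-level*, the trajectory protocol of [2]. The agent rolls out its policy. If it takes an action with $g^{w^*}(s,a)>\epsilon$, the round is a mistake and the expert demonstrates one trajectory from $s$.
- *Policy-level.* The agent submits a policy. If its suboptimality exceeds $\epsilon$, the round is a mistake and the expert demonstrates one trajectory from the initial distribution.

**Log-concave densities.** For a density $p$ on $W$, write $\|f\|_p=(\mathbb E_pf^2)^{1/2}$. We use two results of Lovász and Vempala [13].

**Fact 1.** *If $p$ is log-concave and $f$ is affine, then $\Pr_p(|f|>x\|f\|_p)\le e^{1-x}$ for all $x\ge0$.*

Integrating gives $\mathbb E_p|f|^j\le e\,j!\,\|f\|_p^j$. Summing the exponential series then gives
$$\ln\mathbb E_pe^f\le\mathbb E_pf+6\|f\|_p^2\qquad\text{whenever }\|f\|_p\le\tfrac12.\tag{2}$$

**Fact 2.** *Given an evaluation oracle for a convex $\Lambda$-Lipschitz function $\Phi$ on $W$, one can sample within total variation $\zeta$ of the density proportional to $e^{-\Phi}$ in time $\mathrm{poly}(k,\log(2+\Lambda),1/\zeta)$.*

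The sampler starts from an approximate minimizer of $\Phi$, which the ellipsoid method supplies.

## 3 Consistent Rewards from One Trajectory

Fix a task, an expert $\pi^E$, weights $c\in W$, and a policy $\pi$ that is optimal for $c$.

**Given the Expert's Policy.** The consistent reward polytope of [8] is $\{w:\Delta_w(\pi^E)\le\epsilon\}$. Since $\Delta_c(\pi)=0$, its defining function satisfies
$$\Delta_w(\pi^E)-\Delta_c(\pi^E)=\Delta_w(\pi)-A(w),\qquad A(w):=(w-c)\cdot\big(\mu(\pi^E)-\mu(\pi)\big).\tag{3}$$
ALG evaluates the convex term $\Delta_w(\pi)$. Only the affine function $A$ has to be estimated.

**Given One Trajectory.** The sum of the gaps $g^w_h$ along the demonstration is an unbiased estimate of $\Delta_w(\pi^E)$, and it has no noise when the expert is optimal for $w$. It can be large, however. We therefore switch to the observed features once the sum has grown.

Let $y_h=g^w_h(s_h,a_h)-g^c_h(s_h,a_h)$. Let $\sigma$ be the first $h$ with $\sum_{j\le h}|y_j|\ge1$, or $\sigma=H$ if there is none. Define
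$$Z(w)=\sum_{h\le\sigma}y_h+\Big[(V^w_{\sigma+1}-V^c_{\sigma+1})(s_{\sigma+1})-\sum_{h>\sigma}(w-c)\cdot\phi_h\Big],\qquad Y(w)=\Delta_w(\pi)-Z(w).$$

**Lemma 1.** *For every $w\in W$, we have $\mathbb EY(w)=A(w)$, $|Y(w)|\le13$, and*
$$\mathbb EY(w)^2\le13\big(\Delta_w(\pi)+9\Delta_w(\pi^E)+9\Delta_c(\pi^E)\big).$$

*Proof.* The time $\sigma$ is a stopping time. Subtract (1) for $c$ from (1) for $w$. This shows that, given $\mathcal F_\sigma$, the bracket has the same mean as $\sum_{h>\sigma}y_h$. Hence $\mathbb EZ(w)=\Delta_w(\pi^E)-\Delta_c(\pi^E)$, and (3) gives the first claim.

Since $\|w-c\|_\infty\le2$, we have $|y_h|\le4$ and $0\le\Delta_w(\pi)\le4$. In absolute value, the first sum in $Z$ is at most 5 and the bracket is at most 4. So $|Z|\le9$ and $|Y|\le13$.

Let $G=\sum_{h\le H}|y_h|$. If $G<1$, then $\sigma=H$, the bracket vanishes and $|Z|\le G$. Thus $|Z|\le9G$ always. Gaps are nonnegative, so $\mathbb EG\le\Delta_w(\pi^E)+\Delta_c(\pi^E)$. The last claim follows from $Y^2\le13|Y|$. ∎

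**Restoring Convexity.** The function $Y$ is affine only in expectation. We replace it by its affine least-squares fit $\hat A$ on points $w_1,\dots,w_n$. Call these points a *good design* for $p$ if
$$\frac1n\sum_if(w_i)^2\ge\frac12\|f\|_p^2\quad\text{for every affine }f.$$

**Lemma 2.** *Let $p$ be a log-concave density on $W$ and let $n\ge600(k+1)^2$. Then $n$ independent samples from $p$ fail to be a good design with probability at most $300(k+1)^2/n$. If the samples are conditioned on being good and are independent of the trajectory, then*
$$\mathbb E\hat A(w)=A(w)\ \text{ for all }w,\qquad\|\hat A\|_p\le19,\qquad\mathbb E\|\hat A\|_p^2\le4\,\mathbb E_{w\sim p}\mathbb EY(w)^2.$$

*Proof.* Let $x(w)\in\mathbb R^{k+1}$ list an $L^2(p)$-orthonormal basis of the affine functions. By Fact 1, $\mathbb E\|x\|_2^4\le24e(k+1)^2$. Therefore
$$\mathbb E\Big\|\frac1n\sum_ix(w_i)x(w_i)^\top-I\Big\|_F^2\le\frac{24e(k+1)^2}{n}.$$
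The design is good whenever this norm is at most $1/2$, so Markov's inequality bounds the failure probability.

For a good design, the fit is unique, is linear in the responses, and reproduces affine functions. It is therefore unbiased. Since it is an orthogonal projection on the design,
$$\|\hat A\|_p^2\le\frac2n\sum_i\hat A(w_i)^2\le\frac2n\sum_iY(w_i)^2\le338.$$
Conditioning on an event of probability at least $1/2$ at most doubles the expectation of $\sum_iY(w_i)^2$. This gives the last claim. ∎

By (3), $\Delta_w(\pi)-\hat A(w)$ is a convex, unbiased estimate of $\Delta_w(\pi^E)$, up to a term that does not depend on $w$.

## 4 Learning from Trajectories using an MDP Solver

We first bound the regret and then convert that bound into a mistake bound.

### 4.1 Logarithmic Regret

**Theorem 1.** *Let $\lambda\in(0,1]$, and suppose that $\sum_{t\le T}\Delta_{w^*}(\pi^E_t)\le\Gamma$ on every history. Algorithm 1 runs in time polynomial in $k$, $T$ and the sizes of the tasks. For an absolute constant $C$,*
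$$\mathbb E\sum_{t=1}^T\Delta_{w^*}(\pi_t)\le(1+\lambda)\Gamma+\frac{Ck}{\lambda}\ln\Big(2+\frac Tk\Big).$$

> **Algorithm 1: Exponential Weights over Consistent Rewards**
>
> Set $\eta=\lambda/10^5$, $\Phi_1=0$, and $n=C_0k^2T^4$ for a large constant $C_0$. For $t=1,\dots,T$:
>
> 1. Let $p_t\propto e^{-\Phi_t}$ on $W$. Announce the average $c_t$ of $n$ samples from $p_t$.
> 2. Receive the task, follow a policy $\pi_t$ that is optimal for $c_t$, and receive the demonstration.
> 3. Draw $n$ fresh samples from $p_t$. Evaluate $Y$ on them using ALG, and compute the fit $\hat A_t$.
> 4. Set $\ell_t(w)=\lambda\big(\Delta_w(\pi_t)-\hat A_t(w)\big)-\hat A_t(w)$ and $\Phi_{t+1}=\Phi_t+\eta\ell_t$.

The last term of $\ell_t$ is a soft version of the usual halfspace cut. The first term penalizes weights that lie outside the consistent reward polytope. Both are convex, so $p_t$ remains log-concave.

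The plan is to analyze an *ideal run*, in which all samples are exact. In this run the batch in Step 1 is conditioned on $\|c_t-\mathbb E_{p_t}w\|_\infty\le1/T$, and the batch in Step 3 is conditioned on being a good design. The following lemma, proved in the supplementary material, justifies this.

**Lemma 3.** *Algorithm 1 can be implemented in polynomial time and coupled with the ideal run so that the two differ with probability at most $1/T$.*

The main step is to show that the consistency penalty absorbs the variance of $\hat A_t$. Let $\mathbb E_t$ condition on everything up to the choice of the $t$-th task and both policies. Put $b_t=\Delta_{c_t}(\pi^E_t)$, so that $0\le b_t\le\Gamma+4$.

**Lemma 4.** *In the ideal run, $\mathbb E_t\ln\mathbb E_{p_t}e^{-\eta\ell_t}\le\eta\,(b_t+5/T)$.*

*Proof.* Drop the index $t$ and let $D=\mathbb E_p\Delta_w(\pi)$. Since $\|\mu(\pi^E)-\mu(\pi)\|_1\le2$, we have $|\mathbb E_pA|\le2/T$. Then (3) gives $\mathbb E_p\Delta_w(\pi^E)\le D+b+2/T$. By Lemmas 1 and 2,
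$$\mathbb E_t\|\hat A\|_p^2\le52\,(10D+18b+18/T)\le936\,(D+b+1/T).\tag{4}$$

By the Cauchy–Schwarz inequality,
$$\ln\mathbb E_pe^{-\eta\ell}\le\tfrac12\ln\mathbb E_pe^{-2\eta\lambda\Delta_w(\pi)}+\tfrac12\ln\mathbb E_pe^{2\eta(1+\lambda)\hat A}.$$
The first term is at most $-\eta\lambda D/2$, because $e^{-x}\le1-x/2$ on $[0,1]$. The exponent in the second term has norm at most $76\eta\le1/2$. So by (2), that term is at most $\eta(1+\lambda)\mathbb E_p\hat A+48\eta^2\|\hat A\|_p^2$.

Now take expectations, and use (4) together with $48\cdot936\,\eta\le\lambda/2$:
$$\mathbb E_t\ln\mathbb E_pe^{-\eta\ell}\le-\frac{\eta\lambda D}2+\frac{4\eta}T+\frac{\eta\lambda}2\Big(D+b+\frac1T\Big)\le\eta\Big(b+\frac5T\Big).\qquad∎$$

The variance in Lemma 4 is measured only under $p_t$. Near $w^*$ the fit may be much noisier, but there we need only that it is unbiased.

*Proof of Theorem 1.* Consider the ideal run, and let $N_t$ be the average of $e^{-\Phi_t}$ over $W$. Then $N_1=1$ and $N_{t+1}/N_t=\mathbb E_{p_t}e^{-\eta\ell_t}$. Lemma 4 gives
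$$\mathbb E\ln N_{T+1}\le\eta\,\mathbb E\sum_tb_t+5\eta.\tag{5}$$

Let $\beta=k/(k+T)$ and $B=(1-\beta)w^*+\beta W\subseteq W$. The set $B$ occupies a $\beta^k$ fraction of $W$. By Jensen's inequality,
$$\ln N_{T+1}\ge k\ln\beta-\eta\sum_t\operatorname{avg}_{w\in B}\ell_t(w).\tag{6}$$

Every $w\in B$ is within $2\beta$ of $w^*$. For such $w$, Lemma 2 and (3) give
$$\begin{aligned}-\mathbb E_t\ell_t(w)&=\Delta_w(\pi_t)-(1+\lambda)\Delta_w(\pi^E_t)+(1+\lambda)b_t\\&\ge\Delta_{w^*}(\pi_t)-(1+\lambda)\Delta_{w^*}(\pi^E_t)+b_t-12\beta.\end{aligned}$$

Take expectations in (6) and compare with (5). The terms $b_t$ cancel, leaving
$$\mathbb E\sum_t\Delta_{w^*}(\pi_t)\le(1+\lambda)\Gamma+\frac k\eta\ln\Big(1+\frac Tk\Big)+12k+5.$$
Regret always lies in $[0,4T]$. By Lemma 3, passing to the implemented algorithm adds at most 4. ∎

### 4.2 Bounding the Number of Mistakes

**Theorem 2.** *Let $\epsilon\le1/2$ and consider either mistake protocol. Suppose that each demonstration lasts $H=\lceil\ln(64/\epsilon)/(1-\gamma)\rceil$ steps and comes from a policy that is $\epsilon/16$-optimal from where it starts. There is an agent whose expected number of mistakes, on any infinite sequence of tasks, is*
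$$O\Big(\frac k\epsilon\log\frac1\epsilon\Big).$$
*With probability $1-\delta$, the same bound holds with an extra factor $\lceil\log_2(1/\delta)\rceil$. Each round takes time polynomial in $k$, $1/\epsilon$, and the sizes and demonstration lengths of the tasks seen.*

*Proof.* The agent runs Algorithm 1 with $\lambda=1$ and $T=\lceil C'(k/\epsilon)\ln(1/\epsilon)\rceil$, for a large constant $C'$. It follows a stationary policy $\pi$ that is optimal at every state for the current weights $c$. It advances Algorithm 1 only after a mistake, and restarts after every $T$ mistakes.

In both protocols, a mistake implies that $\pi$ is more than $\epsilon$ suboptimal from the start of the demonstration. In the action-level protocol, this is because the value of $\pi$ at $s$ is at most $Q^{w^*}(s,\pi(s))$.

We pass to Algorithm 1 the $H$-step task with that start. Its rewards and features at step $h$ are scaled by $(1-\gamma)\gamma^{h-1}$. The expectation of $\gamma^HV^c(s_{H+1})$ is added to the known reward at step $H$. Then $\pi$ is optimal for $c$ in the truncated task.

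Under $w^*$, the optimal discounted value function and the value function of $\pi$ are both within 2 of $V^c$. So truncation changes the optimal value and the value of $\pi$ by at most $2\gamma^H$ each. The expert's continuation value is at most $V^c+2$, so truncation lowers the expert's value by at most $2\gamma^H$. Since $4\gamma^H\le\epsilon/16$, the truncated task satisfies
$$\Delta_{w^*}(\pi)>15\epsilon/16,\qquad\Delta_{w^*}(\pi^E)\le\epsilon/8.$$

Let $M\le T$ be the number of mistakes in one run of Algorithm 1. If the run never finishes, pad it in the analysis with tasks that have a single action. Theorem 1 with $\Gamma=\epsilon T/8$ gives
$$\frac{15\epsilon}{16}\,\mathbb EM\le\frac{\epsilon T}4+Ck\ln\Big(2+\frac Tk\Big).$$
For large $C'$, this implies $\mathbb EM\le T/2$. By Markov's inequality, each run finishes with probability at most $1/2$, whatever happened before it. The probability of $jT$ or more mistakes is therefore at most $2^{-j}$, and both claims follow. ∎

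## 5 Lower Bounds

Both lower bounds use tabular tasks with $k$ states, two actions, $\gamma=1/2$, $R=0$ and an optimal expert. The first is proved in the supplementary material.

**Theorem 3.** *In the policy-level protocol, for large $k$ and $e^{-k/50}\le\epsilon\le1/64$, every agent makes $\Omega(k/\epsilon)$ mistakes in expectation on some instance.*

No such unconditional bound holds in the action-level protocol, because halving [12] applies when the expert is optimal. Take an $\epsilon/4$-net of $W$ with $\lceil4/\epsilon\rceil^k$ points. Say that a point *approves* an action if it gives that action a gap of at most $\epsilon/2$. Always play the action with the most approvals. After a mistake, keep only the points that approve the expert's first action and do not approve the agent's. At most half of the points survive, and the one nearest to $w^*$ always does. This agent makes at most $k\log_2\lceil4/\epsilon\rceil$ mistakes, but it needs exponential time. We show that efficient agents cannot match it.

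**Assumption (pseudorandom functions in $\mathrm{NC}^1$).** There are an integer $\kappa$ and functions $f_x:\{0,1\}^n\to\{0,1\}$, with efficiently samplable keys $x$ of length $n^\kappa$, that satisfy two conditions.

- Given $j$, one can efficiently construct a formula of fan-in two and depth at most $L=\lceil\kappa\log_2n\rceil$ that computes $f_x(j)$ from the bits of $x$.
- No probabilistic polynomial-time oracle algorithm distinguishes $f_x$ from a random function with non-negligible advantage.

This assumption follows, for example, from the decisional Diffie–Hellman assumption [14].

**Theorem 4.** *Under this assumption, fix $\alpha>0$, an integer $r\ge1$, and an agent for the action-level protocol whose running time is polynomial in $k$, $1/\epsilon$ and the number of rounds. For infinitely many $k$ and $\epsilon=k^{-r}$, there is an instance on which the agent makes at least $k^{1-\alpha}/\epsilon$ mistakes in expectation.*

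Taking $r$ large rules out every polynomial-time mistake bound of the form $\mathrm{poly}(k)/\epsilon^{1-\Omega(1)}$. The idea is to make the correct first action a pseudorandom bit, computed in a part of the MDP that demonstrations rarely enter.

*Proof of Theorem 4.* Let $k=n^q$ for an integer $q>\max(3\kappa,3\kappa/\alpha)$, and let $n$ be large. Draw $K=\lfloor k/(4n^\kappa)\rfloor$ independent keys. For each key bit and its negation, create an absorbing state whose weight is the truth value of that literal. Add an absorbing prize state of weight 1. All remaining states have weight 0. They consist of a start state, an absorbing sink, $2^L-1$ gate states, and unreachable padding.

Task $(i,j)$ wires the gate states as the formula for $f_{x_i}(j)$. We push negations to the leaves and pad the formula to a complete binary tree of depth $L$. At an OR gate, the action selects a child. At an AND gate, the child is uniformly random. The optimal value of the root is then $2^{-L}v$. By induction on depth, $v=1$ if the formula is true and $v\le1-2^{-L}$ if it is false.

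Let $\nu=2^{2L+3}\epsilon$, which tends to 0 as $n$ grows. The start state has two actions.

- *Try* enters the root with probability $\nu$, and otherwise goes to the sink.
- *Pass* reaches the prize with probability $\nu2^{-L}(1-2^{-L-1})$, and otherwise goes to the sink.

Their optimal $Q$-values differ by at least $\nu2^{-2L-2}=2\epsilon$, and *try* is better exactly when $f_{x_i}(j)=1$. The wrong first action is therefore a mistake.

For each $i$ in turn, present a block of $m=\lfloor1/(8\nu)\rfloor$ tasks with distinct inputs $j$. Each round uses at most two entry coins of bias $\nu$, one for the agent and one for the expert. Draw these coins in advance. With probability at least $3/4$, all coins of block $i$ fail. This event is independent of the keys and of the earlier blocks. Given the event, the block depends on $x_i$ only through the bits $f_{x_i}(j)$, and each bit is used only after the agent has chosen its first action in that round.

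Now consider the following distinguisher. It picks $i$ uniformly and simulates the earlier blocks with keys of its own. It then simulates block $i$ with all entry coins failing, taking the bits from its oracle. Finally, it accepts with probability equal to the fraction of mistakes in that block.

This distinguisher runs in time $\mathrm{poly}(n)$, and it accepts a random function with probability exactly $1/2$. It must therefore accept $f_x$ with probability $1/2-o(1)$. Hence the expected total number of mistakes is at least
$$\tfrac34\big(\tfrac12-o(1)\big)Km=\Omega\Big(\frac{k}{n^{3\kappa}\epsilon}\Big),$$
which exceeds $k^{1-\alpha}/\epsilon$ for large $n$. Some choice of keys attains this expectation. ∎

## 6 Discussion

For efficient agents that are corrected by single trajectories, the number of mistakes is linear in $1/\epsilon$, up to a logarithm. The lower bound is conditional in the action-level protocol, where the halving agent shows that the obstacle is computational. The improvement over $1/\epsilon^2$ comes from comparing the expert with all policies at once, as the consistent reward polytope does.

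A factor $\log(1/\epsilon)$ remains between Theorems 2 and 3. We have not optimized the constants or the running time, and the algorithm needs the transition model of each task. Whether the same rates are possible with learned models remains open.

# Supplementary Material

## A Missing Proofs from Section 4

*Proof of Lemma 3.* Evaluating $\Phi_t$ takes at most $t$ calls to ALG. To apply Fact 2, it remains to bound the Lipschitz constant of $\Phi_t$ in the ideal run.

Suppose that $\Phi_t$ is $\Lambda_t$-Lipschitz in each coordinate, starting from $\Lambda_1=0$. Under $p_t$, condition on all coordinates but one. The remaining coordinate has a density on $[-1,1]$ whose logarithm is $\Lambda_t$-Lipschitz. This density is at most $e(1+\Lambda_t)$, so its variance is at least $1/(12e^2(1+\Lambda_t)^2)$.

Since $\|\hat A_t\|_{p_t}\le19$, each slope of $\hat A_t$ is at most $180(1+\Lambda_t)$ in absolute value. We may therefore take
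$$\Lambda_{t+1}=\Lambda_t+\eta\big(2+360(1+\Lambda_t)\big),$$
which gives $1+\Lambda_t\le2^t$.

Run the sampler of Fact 2 with Lipschitz bound $k2^T$ and $\zeta=1/(4nT^2)$. Stop it at its time limit, returning the origin if it has not produced a point of $W$. If a least-squares fit is not unique, use any solution. The total running time is polynomial.

As long as the two runs agree, three events can separate them in a given round.

- An approximate sample differs from its exact counterpart. This has probability at most $2n\zeta$.
- The sample average is more than $1/T$ from the mean in some coordinate. By Chebyshev's inequality, this has probability at most $kT^2/n$.
- The design is not good. By Lemma 2, this has probability at most $300(k+1)^2/n$.

For large $C_0$, these probabilities sum to at most $1/T$ over all $T$ rounds. ∎

## B Missing Proofs from Section 5

*Proof of Theorem 3.* Let $n=\lfloor(k-2)/3\rfloor$ and $\nu=64\epsilon$, and draw $x\in\{0,1\}^n$ uniformly. Every round uses the same task. With probability $\nu$, the start state leads to a uniformly random decision state $i\in[n]$. Otherwise it leads to an absorbing sink. At $i$, action $a\in\{0,1\}$ leads to an absorbing state $(i,a)$ of weight $\mathbf 1\{a=x_i\}$. All other weights are zero.

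Let $u_i$ be the probability that a policy chooses wrongly at $i$. The suboptimality of the policy is $\frac{\nu}{4n}\sum_iu_i$, so it is a mistake exactly when $\sum_iu_i>n/16$.

Consider a modified experiment that declares a mistake, and supplies a demonstration, in each of the first $m=\lfloor n/(8\nu)\rfloor$ rounds. A demonstration reveals one bit of $x$ with probability $\nu$ and otherwise reveals nothing. By Markov's inequality, at most $n/2$ bits are revealed with probability at least $3/4$.

Given any history, the unrevealed bits are independent and uniform. For a policy chosen from that history, the corresponding $u_i$ are independent, lie in $[0,1]$, and have mean $1/2$. If at least $n/2$ bits are unrevealed, Hoeffding's inequality gives
$$\Pr\Big(\sum_iu_i\le n/16\Big)\le e^{-2(3n/16)^2/n}\le e^{-n/15}.$$

For large $k$ and $\epsilon\ge e^{-k/50}$, we have $me^{-n/15}\le1/4$. So with probability at least $1/2$, all $m$ declared mistakes are true mistakes. On that event, the modified experiment coincides with the real protocol. The expected number of mistakes is thus at least $m/2=\Omega(k/\epsilon)$, and some $x$ attains it. ∎
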